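# ONLINE LEARNING MEETS THE LAST ITERATE: AN ADAPTIVE OPTIMIZER WITH SUMMABLE STATIONARITY ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online-to-nonconvex conversion usually certifies a randomly drawn iterate of a run tuned to its horizon. A recent last-iterate analysis of β-FTRL left a fixed error and asked whether removing it requires further assumptions on the objective. We show that it does not. We introduce self-discounted FTRL, a clip-free Adam-type learner that sets its discount factor and learning rate from the size of its own momentum. On every differentiable Lipschitz objective with finite-variance gradient noise, its Goldstein stationarity errors satisfy

$$\mathbb{E}\sum_{t=0}^{\infty}\|\nabla F(\mathbf{x}_t)\|_\delta^3=O\big(G^2\Delta/\delta+G^3\big).$$

Thus, for all accuracies at once, the expected number of non-stationary iterates in an *infinite* run is at most of the order of the worst-case cost of finding *one* stationary point. Analogous bounds hold with exponent $7/2$ for $(\lambda,\epsilon)$-stationarity and exponent $4$ for smooth objectives. All three exponents are optimal. The error of the last iterate tends to zero almost surely, and randomly skipping a small fraction of updates gives the optimal rate at every horizon. For Goldstein stationarity, we determine the best anytime last-iterate exponent in every moment. We also prove that the fixed error of β-FTRL is real.

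## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) can be read as an online learner that chooses parameter increments (Ahn et al., 2024). Together with the conversion of Cutkosky et al. (2023), this view gives optimal rates for nonsmooth nonconvex optimization (Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024). These guarantees concern a random iterate, whereas a practitioner keeps the last one and may then resume training.

Anonymous (n.d.) studied this gap. That paper proposed a clip-free learner, and it analyzed the final discounted average of the iterates of β-FTRL. The resulting bound contains an error that does not vanish with the horizon. The paper left open whether this reflects a limitation of the learner or a missing assumption on the objective.

For gradient descent on an $L$-smooth function, the basic statement about all iterates is $\sum_t\|\nabla F(\mathbf{x}_t)\|^2\le 2L\Delta$. A long plateau may end in a steep slope, so large gradients can occur arbitrarily late. The inequality shows that they occur only a bounded number of times. It yields both the optimal complexity and the convergence of the last gradient to zero.

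We prove the counterpart of this inequality for stochastic nonsmooth optimization. Our contributions are as follows.

- **Summable errors.** Self-discounted FTRL uses one stochastic gradient per step and has no schedule, horizon, target accuracy or restarts. It satisfies the bounds below, where $C$ is an absolute constant and $\bar{\mathbf{x}}_t$ is the discounted average of the iterates (Theorem 5.1 and Corollary 5.2).

| Setting | Error $\mathrm{err}_t$ | Exponent $p$ | Bound $B$ on $\mathbb{E}\sum_{t\ge0}\mathrm{err}_t^p$ |
|---|---|---|---|
| Goldstein | $\lVert\nabla F(\mathbf{x}_t)\rVert_\delta$ | $3$ | $C(G^2\Delta/\delta+G^3)$ |
| $(\lambda,\epsilon)$-stationarity | $\lVert\nabla F(\bar{\mathbf{x}}_t)\rVert^{[\lambda]}$ | $7/2$ | $C(G^2\Delta\sqrt\lambda+G^{7/2})$ |
| $L$-smooth | $\lVert\nabla F(\mathbf{x}_t)\rVert$ | $4$ | $C(G^2\Delta L+G^4)$ |

- **Last-iterate convergence.** In each setting, $\mathrm{err}_t\to0$ almost surely. With a randomized update clock, $\mathbb{E}[\mathrm{err}_T^p]=O(B/T)$ for every $T$ (Theorem 5.3). In the criterion of Anonymous (n.d.), this replaces the fixed error by the optimal rate $T^{-2/7}$.

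- **Lower bounds.** The error of β-FTRL persists for every β (Theorem 5.4). No predetermined step-size schedule gives SGD a uniform summability bound (Proposition 5.5). No convergent algorithm has summable worst-case failure probabilities (Theorem 5.6). Consequently, the best anytime exponent for the last Goldstein error in $L^k$ is exactly $1/\max\{3,k\}$.

### 1.1 Related work

**Nonsmooth nonconvex rates.** Zhang et al. (2020) began the complexity theory of Goldstein stationarity. The optimal stochastic complexities are $\Theta(G^2\Delta\delta^{-1}\epsilon^{-3})$ for that notion (Cutkosky et al., 2023) and $\Theta(G^2\Delta\lambda^{1/2}\epsilon^{-7/2})$ for $(\lambda,\epsilon)$-stationarity (Zhang & Cutkosky, 2024). Xie et al. (2026) obtain optimal rates for clipped Adam and for a damped clip-free variant. Liu (2026) obtains $T^{-2/13}$ for Adam with bias correction and random scaling. These results bound an average error over a finite run.

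**Last iterates.** Almost sure convergence is classical for smooth SGD (Bertsekas & Tsitsiklis, 2000). It is also known for nonsmooth objectives under tameness or related conditions (Davis et al., 2020; Xiao et al., 2024). The smooth analyses bound $\sum_t\eta_t\|\nabla F(\mathbf{x}_t)\|^2$ with vanishing weights $\eta_t$, which does not bound the number of bad iterates. They give almost sure best-iterate rates arbitrarily close to $T^{-1/4}$ (Sebbouh et al., 2021; Liu & Yuan, 2022). Drori & Shamir (2020) show that a prescribed iterate of SGD has no worst-case guarantee.

**Sources of ideas.** Counting errors at all accuracies over an infinite run is the uniform-PAC criterion from reinforcement learning (Dann et al., 2017). Schaul et al. (2013) proposed, as a heuristic, adapting both the learning rate and the memory length to a signal-to-noise ratio. Adaptive sampling makes a similar choice for the batch size (Byrd et al., 2012). Stochastic trust-region analyses add a power of an adaptive radius to the objective (Blanchet et al., 2019). Our decaying maximum resembles that of AdaMax (Kingma & Ba, 2015), and our potential argument is in the style of Orabona & Pál (2016). To our knowledge, the three bounds in the table are new.

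## 2 PRELIMINARIES

**Assumption 2.1.** *The function $F:\mathbb{R}^d\to\mathbb{R}$ is differentiable, and $F(\mathbf{x}_0)-\inf F\le\Delta$. At any $\mathbf{x}$, the oracle uses fresh randomness to return $\mathbf{g}$ with $\mathbb{E}\mathbf{g}=\nabla F(\mathbf{x})$ and $\mathbb{E}\|\mathbf{g}\|^2\le G^2$.*

In particular, $F$ is $G$-Lipschitz. This is the setting of Anonymous (n.d.), with our $G^2$ standing for their $G^2+\sigma^2$.

**Definition 2.2** (Stationarity). *For $\delta,\lambda>0$, let*

$$\|\nabla F(\mathbf{x})\|_\delta:=\inf\big\{\|\mathbf{w}\|:\mathbf{w}\in\operatorname{conv}\{\nabla F(\mathbf{y}):\|\mathbf{y}-\mathbf{x}\|<\delta\}\big\},$$

$$\|\nabla F(\mathbf{x})\|^{[\lambda]}:=\inf_{\mathbf{y}:\ \mathbb{E}\mathbf{y}=\mathbf{x}}\big\{\|\mathbb{E}\nabla F(\mathbf{y})\|+\lambda\mathbb{E}\|\mathbf{y}-\mathbf{x}\|^2\big\}.$$

Both quantities are at most $G$. Throughout, $C$ denotes an absolute constant that may change from line to line. We write $\mathbb{E}_{t-1}$ for expectation given the first $t-1$ rounds.

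## 3 BACKGROUND: THE CONVERSION AND β-FTRL

We use the last-iterate conversion of Anonymous (n.d.), run indefinitely, with all discounting left to the learner.

**Algorithm 1** Online-to-nonconvex conversion

> **Input:** initial point $\mathbf{x}_0$, online learner $\mathcal{A}$.
>
> For $t=1,2,\dots$:
> 1. Receive $\mathbf{z}_t$ from $\mathcal{A}$.
> 2. Set $\mathbf{x}_t=\mathbf{x}_{t-1}+\rho_t\mathbf{z}_t$, with $\rho_t\sim\mathrm{Exp}(1)$ drawn independently.
> 3. Query $\mathbf{g}_t$ at $\mathbf{x}_t$ and send it to $\mathcal{A}$.

Integration by parts in $\rho_t$ gives the identity of Zhang & Cutkosky (2024, Lemma 3.1):

$$\mathbb{E}_{t-1}[F(\mathbf{x}_t)-F(\mathbf{x}_{t-1})]=\mathbb{E}_{t-1}\langle\mathbf{g}_t,\mathbf{z}_t\rangle.\tag{1}$$

The learner β-FTRL (Ahn & Cutkosky, 2024) plays $\mathbf{z}_1=\mathbf{0}$ and

$$\mathbf{z}_t=-\operatorname{clip}_D\left(D\,\frac{\sum_{i<t}\beta^{-i}\mathbf{g}_i}{\sqrt{\sum_{i<t}\|\beta^{-i}\mathbf{g}_i\|^2}}\right),\tag{2}$$

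where $\operatorname{clip}_D$ is the projection onto the ball of radius $D$.

## 4 SELF-DISCOUNTED FTRL

To reach accuracy $\epsilon$ at radius $\delta$, existing analyses take $1-\beta\approx\epsilon^2/G^2$ and steps of length about $(1-\beta)\delta$. There are three natural ways to choose $\epsilon$.

1. A fixed value charges the same regret in every round, so the total charge is infinite.
2. A decreasing schedule can make the charge finite, but a slope encountered late then takes many steps to cross.
3. The current momentum norm adjusts in both directions. However, the momentum may approach zero by accident and freeze the method.

We use the third choice and prevent freezing by limiting how fast the estimate can fall.

**Algorithm 2** Self-discounted FTRL

> **Input:** $G$, a length $D>0$, and $\alpha\in[0,1]$. Set $\mathbf{m}_0=\mathbf{0}$ and $v_0=G^2$.
>
> For $t=1,2,\dots$:
> 1. Set $a_t=\frac1{36}\min\{v_{t-1}/G^2,1\}$ and $\beta_t=1/(1+a_t)$.
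> 2. Play $\displaystyle\mathbf{z}_t=-Da_t\Big(\frac{\|\mathbf{m}_{t-1}\|}{G}\Big)^{\alpha}\frac{\mathbf{m}_{t-1}}{\sqrt{v_{t-1}}}$.
> 3. Receive $\mathbf{g}_t$ and set $\mathbf{m}_t=\beta_t\mathbf{m}_{t-1}+(1-\beta_t)\mathbf{g}_t$.
> 4. Set $v_t=\max\{\beta_tv_{t-1},\|\mathbf{m}_t\|^2\}$.

The increment minimizes the discounted loss $\langle\mathbf{m}_{t-1},\mathbf{z}\rangle$ plus a multiple of $\|\mathbf{z}\|^{(2+\alpha)/(1+\alpha)}$ over $\mathbb{R}^d$. It is therefore an FTRL step without clipping. The parameter α selects the stationarity criterion. The discounted average is defined by $\bar{\mathbf{x}}_0=\mathbf{x}_0$ and $\bar{\mathbf{x}}_t=\beta_t\bar{\mathbf{x}}_{t-1}+(1-\beta_t)\mathbf{x}_t$.

### 4.1 Negative regret of self-discounted FTRL

Dividing $F$ and the oracle by $G$ leaves the iterates unchanged. **We take $G=1$ in this subsection and in the proofs of the upper bounds.** Write

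$$s_t=\sqrt{v_t},\qquad q=1+\alpha,\qquad p=3+\alpha,\qquad P_{r,t}=\prod_{i=r+1}^t\beta_i .$$

**Lemma 4.1.** *For every gradient sequence:*

*(C.1) $\|\mathbf{m}_t\|\le s_t$ and $\|\mathbf{z}_t\|\le Da_ts_{t-1}^\alpha$.*

*(C.2) $v_t\ge P_{r,t}v_r$ and $a_{t+1}\ge P_{r,t}a_{r+1}$ for $r\le t$.*

*(C.3) $a_t\le s_{t-1}^2/36$, $a_t\le s_t$, and $a_t\|\mathbf{g}_t\|\le3s_t$.*

The next theorem shows that the regret against the comparator $\mathbf{0}$ has a negative drift, with no additive cost per round.

**Theorem 4.2.** *For every gradient sequence,*

$$\frac{\langle\mathbf{g}_t,\mathbf{z}_t\rangle}{D}\le\psi_{t-1}-\psi_t-\frac{a_ts_{t-1}^q}{36}\big(2-\|\mathbf{g}_t\|^2\big),\tag{3}$$

*where $\psi_t$ is a function of $(\mathbf{m}_t,v_t)$ with $0\le\psi_t\le s_t^q$ and $\psi_0\le1/2$.*

To turn small momentum into stationarity, we must control both the oracle noise and the random step lengths. We collect them in one vector and define

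$$\boldsymbol\zeta_t=(\mathbf{g}_t-\nabla F(\mathbf{x}_t),\ \rho_t-1)\in\mathbb{R}^{d+1},\qquad \mathbf{N}_t=\beta_t\mathbf{N}_{t-1}+(1-\beta_t)\boldsymbol\zeta_t,\qquad \mathbf{N}_0=\mathbf{0}.$$

**Lemma 4.3.** *Let $e_t=\min\{1,s_t+\|\mathbf{N}_t\|\}$. Under Assumption 2.1,*

$$A:=\mathbb{E}\sum_{t\ge1}a_ts_{t-1}^q\le\frac{36\Delta}{D}+18,\qquad\qquad \mathbb{E}\sum_{t\ge0}e_t^p\le CA.$$

Although $p\ge3$, two moments of the noise suffice, because by (C.3) a large sample raises $s_t$ in the same round. The three proofs are in Appendix A.1.

## 5 LAST ITERATE CONVERGENCE OF ADAPTIVE NONCONVEX OPTIMIZATION

### 5.1 Summability of the stationarity errors

We treat the criteria together by letting the radius depend on the accuracy:

$$S(\mathbf{x}):=\inf\big\{\epsilon>0:\ \|\nabla F(\mathbf{x})\|_{8D(\epsilon/G)^\alpha}\le\epsilon\big\}\ \le G.$$

**Theorem 5.1.** *Under Assumption 2.1, Algorithm 1 with Algorithm 2 satisfies*

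$$\mathbb{E}\sum_{t=0}^\infty S(\mathbf{x}_t)^{3+\alpha}\le CG^{3+\alpha}\Big(1+\frac{\Delta}{GD}\Big).\tag{4}$$

*If $\alpha=1/2$ and $D=\sqrt{G/\lambda}$, then (4) also holds with $\|\nabla F(\bar{\mathbf{x}}_t)\|^{[\lambda]}$ in place of $S(\mathbf{x}_t)$.*

*Proof.* Parts A and B prove the pathwise inequality $\sum_tS(\mathbf{x}_t)^p\le C\sum_te_t^p$. With Lemma 4.3, this gives (4).

**Part A: a certificate from the recent past.** Let $R_t=\{0\le r<t:\ 1/4\le P_{r,t}\le1/2\}$. We claim that

$$S(\mathbf{x}_t)\le2(e_t+e_r)\qquad\text{for every }r\in R_t.\tag{5}$$

Put $\theta=e_t+e_r$. We may assume $\theta<1$, so that neither $e_t$ nor $e_r$ is truncated. For $r<i\le t$, define

$$w_i=(1-\beta_i)P_{i,t}=P_{i,t}-P_{i-1,t}=a_iP_{i-1,t}\ge a_i/4.$$

These weights sum to $1-P_{r,t}\in[1/2,3/4]$. Unrolling the recursions gives

$$\sum_iw_i\mathbf{g}_i=\mathbf{m}_t-P_{r,t}\mathbf{m}_r,\qquad\sum_iw_i\boldsymbol\zeta_i=\mathbf{N}_t-P_{r,t}\mathbf{N}_r.$$

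Using the first $d$ coordinates of $\boldsymbol\zeta_i$, and then the last one, we obtain

$$\Big\|\sum_iw_i\nabla F(\mathbf{x}_i)\Big\|\le\theta,\qquad\sum_iw_i\rho_i\le\tfrac34+\theta<2.$$

By (C.2), $s_{i-1}\le2s_t\le2\theta$ on this window. By (C.1), the path from $\mathbf{x}_r$ to $\mathbf{x}_t$ has length

$$\sum_i\rho_i\|\mathbf{z}_i\|\le4D(2\theta)^\alpha\sum_iw_i\rho_i<8D(2\theta)^\alpha.$$

After normalizing the weights, we have a convex combination of gradients within this distance of $\mathbf{x}_t$ whose norm is at most $2\theta$. This proves (5).

**Part B: summing the certificates.** If $P_{0,t}\ge1/4$, then $s_t\ge1/2$ by (C.2), so $S(\mathbf{x}_t)\le1\le2e_t$.

Suppose instead that $P_{0,t}<1/4$. As $r$ increases, $P_{r,t}$ rises to $1$ with increments $a_{r+1}P_{r,t}$. Its first value in $[1/4,1/2]$ is at most $37/144$. For $r\in R_t$ the increment is at most $a_{r+1}/2$. Therefore

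$$\sum_{r\in R_t}a_{r+1}\ge2\Big(\frac12-\frac{37}{144}\Big)\ge\frac13.$$

Averaging the $p$-th power of (5) with weights $a_{r+1}$ shows that, in both cases,

$$S(\mathbf{x}_t)^p\le Ce_t^p+C\sum_{r\in R_t}a_{r+1}e_r^p.\tag{6}$$

Now fix $r$. If $r\in R_t$, then (C.2) gives $a_i\ge a_{r+1}/4$, and hence $w_i\ge a_{r+1}/16$, for all $r<i\le t$. Since the weights sum to at most $3/4$, we have $t-r\le12/a_{r+1}$. Thus $r$ belongs to at most $12/a_{r+1}$ of the sets $R_t$. Summing (6) over $t$ proves the pathwise inequality.

**Part C: the discounted average.** Here $q=3/2$, $p=7/2$, and $\lambda D^2=1$. Given the run, let $\mathbf{y}_0=\mathbf{x}_0$, and let $\mathbf{y}_t$ equal $\mathbf{y}_{t-1}$ with probability $\beta_t$ and $\mathbf{x}_t$ otherwise. Then $\mathbb{E}_{\mathbf{y}}\mathbf{y}_t=\bar{\mathbf{x}}_t$. Since $P_{0,t}\le\sqrt{P_{0,t}}\le s_t$,

$$\|\mathbb{E}_{\mathbf{y}}\nabla F(\mathbf{y}_t)\|\le\min\{1,\ \|\mathbf{m}_t\|+\|\mathbf{N}_t\|+P_{0,t}\}\le2e_t.$$

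Put $X_t=D^{-1}(\mathbb{E}_{\mathbf{y}}\|\mathbf{y}_t-\mathbf{x}_t\|^2)^{1/2}$. The variance of $\mathbf{y}_t$ is at most $D^2X_t^2$, so

$$\|\nabla F(\bar{\mathbf{x}}_t)\|^{[\lambda]}\le2e_t+\min\{X_t^2,1\}.$$

It remains to bound $\mathbb{E}\sum_t\min\{X_t^7,1\}$. Minkowski's inequality and (C.1) give

$$X_t\le\sqrt{\beta_t}\,\big(X_{t-1}+a_t\rho_t\sqrt{s_{t-1}}\big).$$

For $X,b\ge0$ and $0\le a\le1$, Jensen's inequality gives

$$(X+ab)^7\le(1+a/12)^6(X^7+12^6ab^7)\le(1+a)(X^7+12^6ab^7).$$

Let $Y_t=X_t^7/v_t$. Using $v_t\ge\beta_tv_{t-1}$, we obtain

$$Y_t\le\beta_t^{3/2}Y_{t-1}+Ca_t\rho_t^7s_{t-1}^{3/2}\le(1-a_t/2)Y_{t-1}+Ca_t\rho_t^7s_{t-1}^{q}.$$

Since $Y_0=0$, taking expectations and telescoping gives $\mathbb{E}\sum_ta_{t+1}Y_t\le CA$. Finally, every $b\ge0$ satisfies

$$\min\{b,1\}\le36a_{t+1}\big(b/v_t+s_t^q\big).\tag{7}$$

Indeed, the first term on the right equals $b$ if $v_t\le1$, and the second is at least $1$ otherwise. Taking $b=X_t^7$ completes the proof. □

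**Corollary 5.2.** *The three bounds in the table of Section 1 hold with*

$$(\alpha,D)=(0,\ \delta/8),\qquad(1/2,\ \sqrt{G/\lambda}),\qquad(1,\ G/(8L)),$$

*respectively. In each setting:*

1. *$\mathbb{E}\big[\sup_{\epsilon>0}\epsilon^p\,\#\{t\ge0:\mathrm{err}_t>\epsilon\}\big]\le B$.*
2. *Almost surely, $\mathrm{err}_t\to0$ and $F(\mathbf{x}_t)$ converges. If $\alpha>0$, every cluster point of $(\mathbf{x}_t)$ is Clarke stationary.*
3. *Almost surely, for every $c>0$, the set of horizons $T$ with $\mathrm{err}_T>cT^{-1/p}$ satisfies $\sum_T1/T<\infty$.*

*Proof.* For the first choice, $S(\mathbf{x})=\|\nabla F(\mathbf{x})\|_\delta$. The second is part of Theorem 5.1. For the third, the radius at accuracy $\epsilon$ is $\epsilon/L$, so smoothness gives $\|\nabla F(\mathbf{x})\|\le2S(\mathbf{x})$.

Statements 1 and 3, and the convergence $\mathrm{err}_t\to0$, follow by comparison with $\sum_t\mathrm{err}_t^p$. By (1) and (3), $F(\mathbf{x}_t)+D\psi_t$ is a supermartingale bounded below, so it converges. Lemma 4.3 gives $\psi_t\le s_t^q\to0$. If $\alpha>0$, then $S(\mathbf{x}_t)\to0$ forces every cluster point $\mathbf{x}$ to satisfy $\|\nabla F(\mathbf{x})\|_\delta=0$ for all $\delta>0$. This is Clarke stationarity. □

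### 5.2 A guarantee at every horizon

Corollary 5.2 permits a sparse set of bad horizons, which may depend on the objective. One random number removes these exceptions.

Fix $\kappa\in(0,1/2]$ and draw $u$ uniformly from $[1-\kappa,1]$ before the run. Call round $t$ *active* if $\lfloor ut\rfloor>\lfloor u(t-1)\rfloor$. In active rounds the learner follows Algorithm 2. In other rounds it plays $\mathbf{0}$ and leaves its state, including $\bar{\mathbf{x}}$, unchanged. At most $\kappa T+1$ of the first $T$ updates are skipped.

**Theorem 5.3.** *With this learner, in each of the three settings and for every $T\ge1$ and $\epsilon>0$,*

$$\mathbb{E}[\mathrm{err}_T^p]\le\frac{B}{\kappa T},\qquad\qquad\mathbb{P}(\mathrm{err}_T>\epsilon)\le\frac{B}{\kappa T\epsilon^p}.$$

*Moreover, $\mathrm{err}_T\to0$ almost surely.*

*Proof.* The active rounds form a run of Algorithm 2 that is independent of $u$. After $T$ rounds, that run has made $\lfloor uT\rfloor$ steps. Each value of $\lfloor uT\rfloor$ has probability at most $1/(\kappa T)$. Apply Corollary 5.2 and Markov's inequality. □

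The resulting rates are $T^{-1/3}$, $T^{-2/7}$ and $T^{-1/4}$. The clock itself is elementary: it moves the random stopping of Ghadimi & Lan (2013) inside the run. The $p$-th moment bound and the almost sure convergence come from summability.

### 5.3 Lower bounds

**The exponents are optimal.** Suppose an algorithm guarantees $\mathbb{E}\sum_t\mathrm{err}_t^{p'}\le B'$ on all instances, with $p'\ge1$. A uniformly drawn iterate then has expected error at most $\epsilon$ after $O(B'\epsilon^{-p'})$ queries. For small $\epsilon$ and unrestricted dimension, every randomized algorithm needs:

- $\Omega(G^2\Delta\delta^{-1}\epsilon^{-3})$ queries for Goldstein stationarity (Cutkosky et al., 2023);
- $\Omega(G^2\Delta\lambda^{1/2}\epsilon^{-7/2})$ queries for $(\lambda,\epsilon)$-stationarity (Zhang & Cutkosky, 2024);
- $\Omega(\epsilon^{-4})$ queries for smooth Lipschitz objectives (Arjevani et al., 2023; Cutkosky et al., 2023).

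Hence no exponent in the table can be lowered. In the first two rows, the term containing Δ is also optimal up to an absolute constant.

**The fixed error of β-FTRL is real.** The error term in the proof of Theorem 5.3 of Anonymous (n.d.) has the form $O(\lambda R^2+\Delta/R)$, with $R=D/(1-\beta)$. Its best value is of order $(\lambda\Delta^2)^{1/3}$. No choice of β or of averaging weights improves this order.

**Theorem 5.4.** *Let $\epsilon=\min\{G/2,(\lambda\Delta^2/256)^{1/3}\}$ and $\ell=\Delta/(2\epsilon)$. Fix $\beta\in(0,1)$, $0<D\le\ell/1000$, a horizon $T$, and weights $\pi_1,\dots,\pi_T\ge0$ summing to one. There is a $C^\infty$ instance of Assumption 2.1, with exact gradients, on which Algorithm 1 with learner (2) satisfies*

$$\mathbb{P}\Big(\big\|\nabla F\big(\textstyle\sum_t\pi_t\mathbf{x}_t\big)\big\|^{[\lambda]}\ge\epsilon\Big)\ge0.9.$$

**A step-size schedule does not suffice for SGD.**

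**Proposition 5.5.** *Fix $G,L,\Delta,k>0$ and deterministic step sizes $\eta_t\ge0$. For SGD, $x_{t+1}=x_t-\eta_tg_t$, the supremum of $\mathbb{E}\sum_t|F'(x_t)|^k$ over one-dimensional $L$-smooth instances of Assumption 2.1 is infinite.*

**The exponent in the $1/T$ tail is optimal.**

**Theorem 5.6.** *Let $\Delta\ge9G\delta$. Consider any randomized algorithm that chooses its queries $x_t$ from earlier oracle answers. Suppose that $\inf_t\|\nabla F(x_t)\|_\delta=0$ almost surely on every one-dimensional instance of Assumption 2.1. Then, with the supremum taken over these instances,*

$$\sum_{T\ge1}\ \sup\ \mathbb{P}\big(\|\nabla F(x_T)\|_\delta=G\big)=\infty.$$

The three proofs are in Appendix A.2.

A uniform bound $\mathbb{E}\|\nabla F(\mathbf{x}_T)\|_\delta^k=O(T^{-1-\gamma})$ with $\gamma>0$ would satisfy the hypothesis of Theorem 5.6 and contradict its conclusion. Now combine this with Theorem 5.3, the bound $\|\nabla F\|_\delta\le G$, and the query lower bound above. For $\Delta\ge9G\delta$ and every $k\ge1$, the best polynomial rate that one algorithm can guarantee at all horizons is

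$$\big(\mathbb{E}\|\nabla F(\mathbf{x}_T)\|_\delta^k\big)^{1/k}=O\big(T^{-1/\max\{3,k\}}\big).$$

The learner of Theorem 5.3 attains it for all $k$ simultaneously.

## 6 DISCUSSION

Last-iterate convergence in the conversion framework needs no extra assumption on the objective. When the momentum determines the discount factor, the decrease of a potential pays for the noise in each round, and the stationarity errors become summable at the optimal exponents. The results have the following limitations.

- Algorithm 2 is a new optimizer in vector form, so the results do not apply to Adam itself. It needs an upper bound $G$, although it does not need Δ.
- The worst-case guarantee at a prescribed horizon uses the random clock. Without the clock, we prove the statements of Corollary 5.2.
- The rate $T^{-2/7}$ for $\|\nabla F\|^{[\lambda]}$ concerns the final discounted average, as in Anonymous (n.d.). The Goldstein and smooth guarantees concern the query point itself.

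## REFERENCES

K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024.

K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. *ICML*, 2024.

Anonymous. Online learning meets Adam: The road of interpretable adaptive optimizer design. Manuscript under double-blind review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 2000.

J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS Journal on Optimization*, 2019.

R. Byrd, G. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.

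Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

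J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.

Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

T. Schaul, S. Zhang, and Y. LeCun. No more pesky learning rates. *ICML*, 2013.

O. Sebbouh, R. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

N. Xiao, X. Hu, X. Liu, and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. *JMLR*, 2024.

Y.-F. Xie, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

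Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## A TECHNICAL PROOFS

### A.1 Proofs for Section 4

Within round $t$, abbreviate $a=a_t$, $\beta=\beta_t$, $s=s_{t-1}$, $\mathbf{m}=\mathbf{m}_{t-1}$ and $\mathbf{N}=\mathbf{N}_{t-1}$. Since $1-\beta=a\beta$,

$$\mathbf{m}_t=\beta(\mathbf{m}+a\mathbf{g}_t),\qquad\mathbf{N}_t=\beta(\mathbf{N}+a\boldsymbol\zeta_t).$$

**Proof of Lemma 4.1.** (C.1) follows from $v_t\ge\|\mathbf{m}_t\|^2$, and (C.2) from $v_t\ge\beta v_{t-1}$. For (C.3), note that $a=\min\{s,1\}^2/36$ and $s\le\sqrt{37/36}\,s_t$. These give the first two inequalities. The third follows from $a\mathbf{g}_t=\mathbf{m}_t/\beta-\mathbf{m}$. □

**Proof of Theorem 4.2.** For $\sigma>0$, define

$$\Psi_\sigma(\mathbf{w})=\begin{cases}\dfrac{\|\mathbf{w}\|^{q+1}}{(q+1)\sigma}+\dfrac{\sigma^q}{q(q+1)},&\|\mathbf{w}\|\le\sigma,\\[2ex]\dfrac{\|\mathbf{w}\|^q}{q},&\|\mathbf{w}\|>\sigma.\end{cases}$$

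This function is continuously differentiable, with

$$\nabla\Psi_\sigma(\mathbf{w})=\frac{\|\mathbf{w}\|^\alpha\mathbf{w}}{\max\{\sigma,\|\mathbf{w}\|\}}.$$

Away from the origin, its Hessian has norm at most $q\|\mathbf{w}\|^{q-1}/\sigma$ inside the ball and at most $\|\mathbf{w}\|^{q-2}$ outside it. Since $1\le q\le2$, the gradient is $2\sigma^{q-2}$-Lipschitz. In addition, $\Psi_\sigma$ is nondecreasing in $\|\mathbf{w}\|$, and for $c>0$,

$$\Psi_{c\sigma}(c\mathbf{w})=c^q\Psi_\sigma(\mathbf{w}),\qquad\Psi_{\max\{\sigma,\|\mathbf{w}\|\}}(\mathbf{w})=\Psi_\sigma(\mathbf{w}).$$

Set $\psi_t=\Psi_{s_t}(\mathbf{m}_t)$. Then $s_t^q/6\le\psi_t\le s_t^q$ and $\psi_0\le1/2$. The properties above give

$$\psi_t=\Psi_{\sqrt\beta s}\big(\beta(\mathbf{m}+a\mathbf{g}_t)\big)\le\beta^{q/2}\Psi_s(\mathbf{m}+a\mathbf{g}_t).$$

Since $a\nabla\Psi_s(\mathbf{m})=-\mathbf{z}_t/D$, smoothness and (C.3) imply

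$$\beta^{-q/2}\psi_t\le\psi_{t-1}-\frac{\langle\mathbf{g}_t,\mathbf{z}_t\rangle}{D}+\frac{as^q}{36}\|\mathbf{g}_t\|^2.$$

On the other hand, $\psi_t\ge\beta^{q/2}s^q/6$. Since $a\le1/36$,

$$(\beta^{-q/2}-1)\psi_t\ge(1-\sqrt\beta)\frac{s^q}{6}\ge\frac{as^q}{18}.$$

Combining the last two displays gives (3). □

**Proof of Lemma 4.3.** We have $s_t\le\max\{1,\|\mathbf{g}_1\|,\dots,\|\mathbf{g}_t\|\}$, which is square integrable. Hence all terms of (1) and (3) are integrable. Summing (3) and using $\mathbb{E}_{t-1}\|\mathbf{g}_t\|^2\le1$ gives

$$-\frac\Delta D\le\frac12-\frac1{36}\,\mathbb{E}\sum_{t\le T}a_ts_{t-1}^q.$$

Letting $T\to\infty$ proves the bound on $A$.

For the second bound, let $U_t=\|\mathbf{N}_t\|^p/v_t$ and $\mathbf{h}=a\boldsymbol\zeta_t$. Since $3\le p\le4$ and $q=p-2$, Taylor's theorem gives

$$\|\mathbf{N}+\mathbf{h}\|^p\le Q+12\|\mathbf{h}\|^p,\qquad Q:=\|\mathbf{N}\|^q\big(\|\mathbf{N}\|^2+p\langle\mathbf{N},\mathbf{h}\rangle+12\|\mathbf{h}\|^2\big).$$

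Here $Q\ge0$, because $p^2\le48$. We may therefore use $v_t\ge\beta s^2$ in the term containing $Q$:

$$U_t\le\beta^{p-1}\frac{Q}{s^2}+12\frac{\|\mathbf{h}\|^p}{v_t}.\tag{8}$$

*First term.* We have $\mathbb{E}_{t-1}\boldsymbol\zeta_t=\mathbf{0}$ and $\mathbb{E}_{t-1}\|\boldsymbol\zeta_t\|^2\le2$. Also $\beta^{p-1}\le\beta^2\le1-a$ and $24a^2/s^2\le a$. Thus the conditional expectation of the first term is at most

$$(1-a)U_{t-1}+a\|\mathbf{N}\|^q\le(1-a/2)U_{t-1}+2as^q.$$

The last step uses $\|\mathbf{N}\|^q\le U_{t-1}/2$ when $\|\mathbf{N}\|^2\ge2s^2$, and $\|\mathbf{N}\|^q\le2s^q$ otherwise.

*Second term.* By (C.3), $\|\mathbf{h}\|\le a(\|\mathbf{g}_t\|+2+\rho_t)\le(5+\rho_t)s_t$. Since $s_t\ge s/2$ and $-1\le q-2\le0$,

$$\frac{\|\mathbf{h}\|^p}{v_t}\le\|\mathbf{h}\|^2(5+\rho_t)^2s_t^{q-2}\le2a^2s^{q-2}\|\boldsymbol\zeta_t\|^2(5+\rho_t)^2.$$

Given the past and $\rho_t$, the mean of $\|\boldsymbol\zeta_t\|^2$ is at most $1+(\rho_t-1)^2$. The conditional expectation of the second term is therefore at most $Ca^2s^{q-2}\le Cas^q$.

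Substituting both estimates into (8) yields

$$\mathbb{E}_{t-1}U_t\le(1-a_t/2)U_{t-1}+Ca_ts_{t-1}^q.$$

Since $U_0=0$, each $U_t$ is integrable, and telescoping gives $\mathbb{E}\sum_ta_{t+1}U_t\le CA$. Applying the elementary inequality (7) with $b=\|\mathbf{N}_t\|^p$ and with $b=s_t^p$ gives $e_t^p\le Ca_{t+1}(U_t+s_t^q)$. Summing over $t$ proves the claim. □

### A.2 Proofs for Section 5.3

**Proof of Theorem 5.4.** We use a zero-chain, in the sense of Carmon et al. (2020), to count steps before releasing the iterate onto a slope. Write $\mathbf{x}[j]$ for the $j$-th coordinate and $\mathbf{e}_j$ for the $j$-th basis vector.

Let $\hat{\mathbf{x}}=\sum_t\pi_t\mathbf{x}_t$ and $\omega_i=\sum_{t\ge i}\pi_t$, so that $\hat{\mathbf{x}}=\mathbf{x}_0+\sum_i\omega_i\rho_i\mathbf{z}_i$. Put

$$Z_k=D\sum_{i\ge k+2}\omega_i\rho_i,\qquad M_k=\mathbb{E}Z_k.$$

The sequence $M_k$ decreases to zero in steps of at most $D$, and $\operatorname{Var}Z_k\le DM_k$. Whenever $M_k\le\ell/3+D$, Chebyshev's inequality gives

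$$\mathbb{P}(|Z_k-M_k|\le\ell/10)\ge0.96.\tag{9}$$

For $0<\gamma\le\ell/20$, let $\chi:\mathbb{R}\to[0,1]$ be smooth, supported in $[0,\ell]$, and equal to $1$ on $[\gamma,\ell-\gamma]$.

*Case 1: $M_1<\ell/3$.* Take dimension $k=1$, $F(x)=-\epsilon\int_0^x\chi$, and $x_0=\ell/4$. Then $\ell/4\le\hat x\le\ell/4+Z_0$. By (9), $\hat x\in[0.2\ell,0.7\ell]$ with probability at least $0.96$.

*Case 2: $M_1\ge\ell/3$.* Let $k$ be the largest index with $M_k\ge\ell/3$, so that $M_k\le\ell/3+D$. Let φ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\varphi'(1/2)>0$. On $\mathbb{R}^k$, take $\mathbf{x}_0=\mathbf{0}$ and

$$F(\mathbf{x})=-\mu\sum_{j=1}^k\varphi\Big(\frac{\mathbf{x}[j-1]}{\gamma}\Big)\varphi\Big(\frac12+\frac{\mathbf{x}[j]}{\gamma}\Big)-\epsilon\int_0^{\mathbf{x}[k]}\chi,$$

where the first factor is $1$ for $j=1$. All partial derivatives are nonpositive, so every coordinate of the iterates is nondecreasing.

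If the first $j-1$ coordinates are at least γ and the others are zero, the gradient is $-\mu'\mathbf{e}_j$, where $\mu'=\mu\varphi'(1/2)/\gamma$. On the gradient sequence $-\mu'\mathbf{e}_1,\dots,-\mu'\mathbf{e}_k$, the increments (2) do not depend on μ or γ, and $\mathbf{z}_{j+1}[j]>0$. Choose γ so small that, with probability at least $0.99$,

$$\rho_{j+1}\mathbf{z}_{j+1}[j]\ge\gamma\ \text{ for all }j\le k,\qquad\text{and}\qquad\rho_{k+1}D\le\ell/4.$$

On this event, induction gives $\mathbf{g}_j=-\mu'\mathbf{e}_j$ for $j\le k$ and $\mathbf{g}_{k+1}=-\epsilon\mathbf{e}_k$. Every later gradient is a nonnegative multiple of $-\mathbf{e}_k$.

For $i\ge k+2$, put $W=\sum_{k<j<i}\beta^{-j}\|\mathbf{g}_j\|\ge\epsilon$ and $b=\mu'\sum_{j\le k}\beta^{-j}$. In (2), both the norm of the numerator and the denominator are at most $W+b$. Hence $\mathbf{z}_i[k]\ge DW/(W+b)$.

Choose μ so small that $b\le\epsilon/9$, that $F$ is $G$-Lipschitz, and that $\mu k\le\Delta/2$. Assumption 2.1 then holds, and

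$$0.9Z_k\le\hat{\mathbf{x}}[k]\le Z_k+\ell/4.$$

By (9), $\hat{\mathbf{x}}[k]\in[0.2\ell,0.7\ell]$ with probability at least $0.95$.

*Conclusion.* In both cases, $-\partial_kF\ge0$ everywhere. On the event just obtained, $-\partial_kF\ge\epsilon$ within distance $\ell/8$ of $\hat{\mathbf{x}}$. Since $\lambda\ell^2/64\ge\epsilon$, every $\mathbf{y}$ satisfies

$$-\partial_kF(\mathbf{y})+\lambda\|\mathbf{y}-\hat{\mathbf{x}}\|^2\ge\epsilon.$$

Averaging over any distribution of $\mathbf{y}$ gives $\|\nabla F(\hat{\mathbf{x}})\|^{[\lambda]}\ge\epsilon$. □

**Proof of Proposition 5.5.** Take $x_0=0$.

Suppose first that $\eta_t\ge c>0$ infinitely often. Let $F'(x)=\operatorname{clip}_{G/2}(Lx)$, with additive noise $\pm G/2$ of random sign. At each such step, the two possible next iterates differ by at least $cG$. Thus $|x_{t+1}|\ge cG/2$ with probability at least $1/2$, and the expected sum is infinite.

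Otherwise $\eta_t\to0$. Fix a nonzero tent function $b\ge0$ supported on $[0,2]$, with height at most $G/2$, slope at most $L/2$, and integral at most $\Delta/2$. Use exact gradients and

$$F'(x)=-b(x)-\frac{\mu}{1+x^2},$$

which is admissible for small $\mu>0$. The iterates are nondecreasing. If they stay bounded, then $|F'(x_t)|$ is bounded away from zero and the sum is infinite.

If they are unbounded, they cross $[1/2,3/2]$, where $|F'|\ge b(1)/2$. For each fixed $n$, we have $x_n\to0$ as $\mu\to0$. For small μ, the crossing therefore uses steps of length at most $G\sup_{t\ge n}\eta_t$. Taking $n$ large makes the number of iterates in this interval arbitrarily large. □

**Proof of Theorem 5.6.** Rescale so that $G=\delta=1$ and $x_0=0$. Fix $n\ge1$. We show that the terms with $T>n$ sum to at least $1/4$.

Run the algorithm for $n$ queries with every answer equal to zero. The intervals $[c-6,c+6]$, for $c=13,26,\dots,52n$, are disjoint, and there are $4n$ of them. Some interval is therefore visited with probability at most $1/4$. Fix its center $c$ and put $\mu=1/(52n)$.

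Let $w$ equal $1$ on $[c-5,c+5]$, equal μ outside $[c-6,c+6]$, and be linear in between. Define two objectives by

$$F_\pm'(x)=w(x)\operatorname{clip}_1\big(2(x-c\mp2)\big).$$

Each has initial gap at most $\mu c+8\le9$. The oracle returns $\operatorname{sign}F_\pm'(x)$ with probability $|F_\pm'(x)|$, and zero otherwise. Both instances satisfy Assumption 2.1.

Let τ be the first time a query lies in $J=[c-4,c+4]$. Outside $J$, the Goldstein error is at least μ, so $\tau<\infty$ almost surely by hypothesis. The two oracles agree outside $J$, so $(\tau,x_\tau)$ has the same law for both. Coupling with the all-zero run gives

$$\mathbb{P}(\tau>n)\ge1-\tfrac14-n\mu\ge\tfrac12.$$

If $x_\tau\le c$, then $F_+'=-1$ throughout the unit ball around $x_\tau$. If $x_\tau\ge c$, then $F_-'=1$ throughout that ball. Therefore

$$\sum_{T>n}\Big[\mathbb{P}_+\big(\|\nabla F_+(x_T)\|_\delta=1\big)+\mathbb{P}_-\big(\|\nabla F_-(x_T)\|_\delta=1\big)\Big]\ge\mathbb{P}(n<\tau<\infty)\ge\frac12.$$

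Every tail of the series in the theorem is thus at least $1/4$, so the series diverges. □
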